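# Squaring the Rank: Computational Limits of Matrix Completion under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms rarely observe a uniform sample of the matrix they wish to learn. We study the prediction of a bounded $d\times d$ matrix of rank $r$ from $n$ noisy entries drawn from an arbitrary distribution, with error measured under the same distribution. Exhaustive search has squared error of order $rd/n$ up to a logarithm. The standard efficient method, max-norm regularization, guarantees only $\sqrt{rd/n}$. We show that this gap is computational. Assuming the Kesten–Stigum conjecture for sparse labelled block models, every polynomial-time estimator has error at least of order $\min\{\sqrt{rd/n}/\log r,\ r^2d/n\}$ once $n/d\ge r\log^2r$. This holds even if the estimator knows the sampling distribution and may output a matrix of any rank. Max-norm regularization is then optimal among efficient methods, up to a factor $\log r$, until $n/d$ reaches $r^3$. Without any conjecture, we prove the $r^2$ lower bound for low-degree estimators, with $r$ as large as a power of $d$. Our hard instances sample only pairs whose latent vectors are nearly orthogonal.

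## 1. Introduction

Low-rank models are used to predict ratings, job performance and treatment outcomes. In these applications, the observed pairs are chosen by users or by earlier policies. The sampling distribution can therefore be far from uniform, and it can depend on the matrix itself. Recovering every entry is then impossible. The natural goal is to predict new entries from the same distribution.

Consider a $d\times d$ matrix of rank $r$ with entries in $[-1,1]$, and let $K=n/d$ be the number of noisy samples per row. Table 1 summarizes the known error rates.

| Literature | Sampling | Computation | Squared error |
|---|---|---|---|
| Negahban and Wainwright (2012), Klopp (2014) | Product or near-uniform | Polynomial time | $\widetilde O(r/K)$ |
| Exhaustive search; Mai and Alquier (2015) | Arbitrary | No polynomial bound | $\widetilde O(r/K)$ |
| Srebro and Shraibman (2005), Cai and Zhou (2016) | Arbitrary | Polynomial time | $O(\sqrt{r/K})$ |
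| **This paper** (under Conjecture 1) | Arbitrary | Any polynomial-time method | $\widetilde\Omega(\min\{\sqrt{r/K},\ r^2/K\})$ |

*Table 1. Prediction error with unit noise. Tildes hide logarithms.*

**Fast and Slow Rates.** Existing methods offer any two of three properties: arbitrary sampling, polynomial time, and the fast rate $r/K$. This leaves a basic question open: *can one estimator have all three?* If not, there is a second question: *can an efficient estimator at least improve the exponent in the slow rate $(r/K)^{1/2}$?*

Known hardness results do not answer these questions, because they require the output to have low rank. A predictor has no such obligation.

**Contributions.** First, we answer both questions in the negative under the Kesten–Stigum conjecture (Theorem 1). For $r\log^2r\le K\le r^3$, this determines the best polynomial-time rate up to a factor $\log r$.

Second, we obtain a similar gap for noiseless binary labels (Theorem 2). Order $rd$ samples suffice statistically, but efficient learners need order $r^2d$ samples to beat random guessing by a constant.

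Finally, we prove unconditionally that low-degree estimators pay $r^2$ in place of $r$ (Theorem 3). Here the gap can be polynomial in $d$.

### 1.1. Related Literature

*Matrix Completion.* Under uniform sampling, nuclear norm minimization attains the optimal sample size for exact recovery (Hariri 2026, Yan et al. 2026). For arbitrary sampling, Srebro et al. (2004) bound the generalization error of low-rank predictors. Efficient methods rely on convex surrogates such as the max norm (Srebro and Shraibman 2005, Foygel and Srebro 2011, Cai and Zhou 2016). Heiman et al. (2014) analyze expander patterns through the entrywise square of the error matrix. Tang et al. (2026) use the fact that this square has rank $O(r^2)$ to handle samples that arrive as matchings. We use this linearization in Proposition 3.

*Hardness of Completion.* The closest results are those of Hardt et al. (2014) and Chawin and Haviv (2025), who show that fitting given entries with a low-rank matrix is hard. To our knowledge, no earlier lower bound covers unrestricted predictors in a well-specified low-rank model.

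*Average-Case Complexity.* The Kesten–Stigum threshold is the conjectured limit of efficient inference in sparse block models (Decelle et al. 2011). See Heimlicher et al. (2012) for labelled edges and Liu et al. (2021) for general planted models. Our construction resembles quiet planted coloring (Krzakala and Zdeborová 2009). Turning a learner into a test is a standard device (Daniely et al. 2013).

Our low-degree analysis follows Schramm and Wein (2022) and Sohn and Wein (2025), with coordinate degree as in Kunisky (2024). The cumulant bound of Schramm and Wein needs positive edge probabilities. Ours can vanish, so we expand under tilted priors.

**Outline.** Section 2 states the models and Section 3 constructs the sampling scheme. Sections 4 and 5 give the lower bounds. All proofs are in the appendices.

## 2. Problem Formulation

Section 2.1 describes the data and recalls two benchmarks. Section 2.2 describes the notions of efficiency.

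**Notation.** We write $e=(i,j)$ for a matrix position. For a distribution $\Pi$ and a set $\Omega$ of positions, let $\|M\|_\Pi^2=\sum_e\Pi_eM_e^2$ and $\|M\|_\Omega^2=\sum_{e\in\Omega}M_e^2$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The max norm $\|M\|_{\max}$ is the minimum of $\max_{i,j}\|u_i\|\|v_j\|$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. The letters $c,C$ denote positive absolute constants, and "large $r$" means that $r$ exceeds an absolute constant.

### 2.1. Observation Models

Let $\mathcal C_r=\{\Theta\in[-1,1]^{d\times d}:\operatorname{rank}\Theta\le r\}$.

**Random Design.** We observe $n=Kd$ independent pairs $(e_t,y_t)$ with
$$e_t\sim\Pi,\qquad y_t=\Theta_{e_t}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,1).$$
The estimator also receives $\Pi$ and $r$, and may return any matrix. Its risk is
$$\mathcal R_d(\widehat\Theta)=\sup_{\Pi,\ \Theta\in\mathcal C_r}\mathbb E\|\widehat\Theta-\Theta\|_\Pi^2 .$$

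**Fixed Pattern.** We observe $Y_e=\Theta_e+\sigma\varepsilon_e$ for $e\in\Omega$, and a blank symbol $Y_e=*$ elsewhere. The loss is $\|\widehat\Theta-\Theta\|_\Omega^2$. This amounts to sampling each position of $\Omega$ a total of $\sigma^{-2}$ times. A pattern with $D$ positions per row thus corresponds to $K=D/\sigma^2$.

The following benchmarks are standard.

**Proposition 1.** *Let $2\le r\le\min\{K,d\}$ and $\sigma\le1$.*

*(i) Exhaustive search achieves $\mathcal R_d\le C(r/K)\log K$. On every fixed pattern, it achieves expected loss at most $C\sigma^2rd\log(d/\sigma)$.*

*(ii) Least squares over $\{M\in[-1,1]^{d\times d}:\|M\|_{\max}\le\sqrt r\}$, a semidefinite program, achieves $\mathcal R_d\le C\sqrt{r/K}$.*

### 2.2. Efficient Estimators

**Polynomial Time.** Algorithms may be randomized, and we ignore the rounding of Gaussian variables. The search in Proposition 1(i) would be efficient if $\mathrm P=\mathrm{NP}$. A lower bound for all polynomial-time estimators therefore needs a hardness assumption.

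A *labelled block model* is given by symmetric nonnegative $q\times q$ matrices $Q_+$ and $Q_-$. We require all rows of $Q_s$ to have the same average $D_s>0$. Let $\lambda_s$ be the operator norm of $Q_s/(qD_s)$ on vectors orthogonal to the constants.

Under the *planted law*, $N$ vertices receive independent uniform types $x_i\in[q]$. Given the types, each pair independently receives label $s$ with probability $Q_s(x_i,x_j)/N$, and otherwise no label. Under the *null law*, these probabilities are $D_s/N$.

**Conjecture 1 (Kesten–Stigum).** *Fix a labelled block model with $\sum_sD_s\lambda_s^2<1$. No polynomial-time test distinguishes the planted law from the null law with error probability tending to zero as $N\to\infty$.*

The condition implies that the uninformative fixed point of belief propagation is stable, which is the standard predicted criterion for hardness. If the conjecture holds only with a smaller absolute constant in place of 1, only our constants change.

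**Low Degree.** A function has *coordinate degree* at most $k$ if it is a sum of functions that each depend on at most $k$ variables. A fixed-pattern estimator has *degree* at most $k$ if each of its entries has coordinate degree at most $k$ in $(Y_e)_e$. We require the summands to be measurable with at most polynomial growth. This class contains all polynomials of degree $k$ in the pattern and the observed values.

## 3. Near-Orthogonal Sampling

Section 3.1 gives the sampling rule behind all our lower bounds. Section 3.2 explains why the square of the rank appears.

### 3.1. Construction

Let $r\equiv a\equiv2\pmod 4$, with $r$ large and $2\le a\le\sqrt r$. Let
$$\mathcal G=\Big\{g\in\{\pm1\}^r:\prod_lg_l=1\Big\},\qquad S(g)=\sum_lg_l .$$
This is a group under coordinatewise multiplication, and $\langle u,v\rangle=S(uv)$. It contains every sign vector with sum $\pm a$. For uniform $g\in\mathcal G$ and $s=\pm1$, define
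$$\rho=\mathbb P[S(g)=a],\qquad w_s(g)=\frac{\mathbf 1\{S(g)=sa\}}{\rho},\qquad \phi_s=w_s-1,$$
$$\lambda=\frac ar,\qquad D=\frac1{50\lambda^2}=\frac{r^2}{50a^2}.$$
Stirling's formula and Hoeffding's inequality give
$$\frac1{2\sqrt r}\le\rho\le\frac2{\sqrt r},\qquad \frac1{\rho\lambda^2}\le r^{5/2},\qquad \mathbb P[|S(g)|\ge t]\le4e^{-t^2/(2r)}.\tag{3.1}$$

Rows and columns receive latent vectors $u_i,v_j\in\mathcal G$. The pattern $\Omega$ consists of about $D$ random positions per row, chosen among those with $\langle u_i,v_j\rangle=\pm a$. For a scale $\mu>0$, the matrix is
$$\Theta_{ij}=\frac\mu a\langle u_i,v_j\rangle.\tag{3.2}$$
It has rank at most $r$ and equals $\pm\mu$ on $\Omega$. The next result limits how much information travels along one sampled position.

**Proposition 2.** *Every Fourier coefficient of $\phi_\pm$ on $\mathcal G$ is at most $\lambda$ in absolute value. Moreover, $|\widehat\phi_+|=|\widehat\phi_-|$ and $\sum_\chi\widehat\phi_s(\chi)^2\le1/\rho$.*

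A typical inner product has size $\sqrt r$. That corresponds to $\lambda\approx r^{-1/2}$, so spectral methods begin to work at about $r$ positions per row. Sampling only inner products $\pm2$ lowers $\lambda$ to $2/r$ and moves this point to about $r^2$. The number of parameters per row is still $r$.

### 3.2. The Role of the Squared Rank

Suppose $\Omega$ has exactly $D'$ positions in each row and column. Let $A$ be its indicator matrix and $J$ the all-ones matrix. Set $\lambda_\Omega=\|A/D'-J/d\|_{\rm op}$ and $K=D'/\sigma^2$.

**Proposition 3.** *There is a convex estimator such that, for every $\Theta\in\mathcal C_r$, with probability at least $1-1/d$,*
$$\frac{\|\widehat\Theta-\Theta\|_\Omega^2}{|\Omega|}\le C\left(\frac{r\log d}K+r\lambda_\Omega\sqrt{\frac{r\log d}K}\right).$$

Up to logarithms, the slow rate can thus be tight only if $\lambda_\Omega\gtrsim1/r$. A pattern with the spectrum of a random graph has $\lambda_\Omega\approx D'^{-1/2}$. For such patterns, the value $D\asymp r^2$ reached by our construction is essentially the largest possible.

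## 4. Lower Bounds for Polynomial-Time Estimators

We treat noisy real values first and noiseless signs second.

### 4.1. Noisy Entries

**Theorem 1.** *Assume Conjecture 1. Fix a large $r$ and an integer $K\ge r\log^2r$. Every estimator whose running time is polynomial in $d$ satisfies*
$$\limsup_{d\to\infty}\mathcal R_d(\widehat\Theta)\ \ge\ c\min\left\{\frac1{\log r}\sqrt{\frac rK},\ \frac{r^2}K\right\}.$$

The proof is in Appendix A. The running time may depend arbitrarily on $r$ and $K$.

For $K\le r^3$, the bound matches Proposition 1(ii) up to $\log r$. At $K=r^3$, exhaustive search has error $O(r^{-2}\log r)$, while efficient estimators have error $\Omega(1/(r\log r))$. In particular, no efficient estimator guarantees $O((r/K)^{1/2+\epsilon})$ for a fixed $\epsilon>0$.

### 4.2. Noiseless Signs

Now let the labels be $y_t=\operatorname{sign}\langle u_i,v_j\rangle$ for $e_t=(i,j)\sim\Pi$, with unknown $u_i,v_j\in\{\pm1\}^r$. There are at most $2^{2rd}$ hypotheses. Any hypothesis consistent with the sample therefore has expected classification error $O(rd/n)$ under $\Pi$.

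**Theorem 2.** *Assume Conjecture 1. Fix a large $r\equiv2\pmod4$ and $\delta\in(0,1/4)$, and let $n=\lfloor\delta r^2d/400\rfloor$. For every polynomial-time learner, the worst-case expected classification error has limit superior at least $1/2-2\delta$ as $d\to\infty$.*

The proof is in Appendix B. At this sample size, exhaustive search has error $O(1/(\delta r))$.

## 5. Lower Bound for Low-Degree Estimators

Theorem 1 is conditional. It also keeps $r$ fixed, so it does not exclude a fast rate with extra powers of $\log d$. For low-degree estimators we remove both limitations.

**Theorem 3.** *Let $r$ be large, $d\ge r^{23}$ and $0<\sigma\le2/r$. Every fixed-pattern estimator of degree at most $c\sqrt r$ satisfies*
$$\sup_{\Omega,\ \Theta\in\mathcal C_r}\mathbb E\|\widehat\Theta-\Theta\|_\Omega^2\ \ge\ c\,\sigma^2r^2d .$$

The proof is in Appendix C. Take $r=\lfloor d^{1/23}\rfloor$ and $\sigma=1/r$. Then estimators of degree $d^{\Omega(1)}$ are worse than exhaustive search by a factor $d^{\Omega(1)}$. We have not optimized the exponent 23.

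**Remark 1.** The proof bounds a Bayes risk for every admissible $a$. With $\mu=\sigma=a/\sqrt{8r\log d}$, the matrix (3.2) lies in $\mathcal C_r$ with probability at least $1-4/d^2$. The bound per sampled position is then of order $\sqrt{r/(K\log d)}$, where $K=D/\sigma^2$. So the slow rate also appears unconditionally, in this Bayesian sense.

## 6. Conclusion

Arbitrary sampling costs little statistically, but it has a computational price. Under the Kesten–Stigum conjecture, the fast rate is unattainable in polynomial time, and max-norm regularization is nearly optimal up to $r^3$ samples per row. For low-degree estimators, the loss from $r$ to $r^2$ is unconditional. We have not determined the polynomial-time rate for $K\gg r^3$. Whether $r^2/K$ is achievable there for every sampling distribution remains open.

## Appendix A. Proof of Theorem 1

### A.1. Major Steps of the Proof

Lowering $r$ by at most 3 changes only constants. We therefore assume $r\equiv2\pmod4$ and use the notation of Section 3.1.

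The first lemma restricts the latent vectors so that all inner products are small while the spectral bound survives. This lets us scale up (3.2) without leaving $\mathcal C_r$.

**Lemma 1.** *Let $p=2\lceil\log_2r\rceil$ and $m=p^2$. There are maps $u,v:\mathbb F_2^m\to\mathcal G$ with $u(x)v(y)=v(x+y)$ such that:*

*(i) $|S(v(x))|\le2p\sqrt r$ for all $x$;*

*(ii) for both signs $s$, every Fourier coefficient of $\psi_s(x)=\phi_s(v(x))$, including the constant one, is at most $4\lambda$ in absolute value.*

The second lemma shows that independent signs cannot be denoised. Say that $\widehat\Theta$ makes a *mistake* at $e$ if $\xi_e\widehat\Theta_e\le0$, where $\xi_e$ is the sign at $e$.

**Lemma 2.** *Fix $\Omega$ and $\mu>0$ with $2n\mu^2\le|\Omega|$. Let $(\xi_e)_{e\in\Omega}$ be independent signs with odds in $[3/5,5/3]$. Draw $e_1,\dots,e_n$ uniformly from $\Omega$ and set $y_t=\mu\xi_{e_t}+\varepsilon_t$. Any matrix computed from $\Omega$ and this sample makes at least $|\Omega|/500$ mistakes, except with probability $2e^{-c|\Omega|}$.*

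### A.2. Proof of Theorem 1

*Parameters.* Let $a_*=(r^3\log^2r/K)^{1/4}$, which is at most $\sqrt r$. Let $a$ be the largest integer congruent to 2 modulo 4 with $a\le\max\{a_*,2\}$. Then $a\ge a_*/3$. Set
$$\mu^2=\min\left\{\frac{a^2}{4p^2r},\ \frac D{4K}\right\}.$$
The first term is at least $c\sqrt{r/K}/\log r$. The second equals $r^2/(200a^2K)$. It is at least $c\sqrt{r/K}/\log r$ if $a_*\ge2$, and at least $cr^2/K$ otherwise. It therefore suffices to refute the assumption that $\mathcal R_d(\widehat\Theta)\le\mu^2/1000$ for all large $d$.

*The block model.* Take the types to be $\mathbb F_2^m$, and let $Q_s(x,y)=D\,w_s(v(x+y))$. These matrices are symmetric and are diagonalized by the characters. By Lemma 1(ii),
$$D_s=D(1+\widehat\psi_s(0))\in[3D/4,5D/4],\qquad \lambda_s\le4\lambda D/D_s .$$
Hence $\sum_sD_s\lambda_s^2\le43D\lambda^2<1$, and Conjecture 1 applies.

*The test.* Given a labelled graph on $N$ vertices, let $d=\lfloor N/2\rfloor$. Call the first $d$ vertices rows and the next $d$ vertices columns. Let $\Omega$ be the set of labelled row–column pairs, with labels $\xi_e$.

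Output "null" if $|\Omega|<Dd/2$. Under either law, the events $\{e\in\Omega\}$ are pairwise independent and $\mathbb E|\Omega|\ge(3/4-o(1))Dd$. By Chebyshev's inequality, this exit has probability $o(1)$.

Otherwise, run $d$ independent trials. In each trial, generate a sample as in Lemma 2 and run the estimator with $\Pi$ uniform on $\Omega$, stopping it at its time bound. Output "planted" if some trial makes fewer than $|\Omega|/500$ mistakes, and "null" if none does.

*Null law.* Given $\Omega$, the labels are independent with odds $D_+/D_-\in[3/5,5/3]$. Also $2n\mu^2\le Dd/2\le|\Omega|$. By Lemma 2 and a union bound over the trials, the test outputs "planted" with probability $o(1)$.

*Planted law.* Condition on the types and the graph. Let $\Theta_{ij}=(\mu/a)\langle u(x_i),v(x_j)\rangle$, where $x_i$ and $x_j$ are the types of row $i$ and column $j$. Lemma 1(i) gives $\Theta\in\mathcal C_r$, and $\Theta_e=\mu\xi_e$ on $\Omega$. Each trial is thus a valid instance of the random-design model.

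A mistake costs squared error at least $\mu^2$, so the expected fraction of mistakes is at most $1/1000$. By Markov's inequality, each trial succeeds with probability at least $1/2$. The test outputs "planted" with probability $1-o(1)$, which contradicts Conjecture 1. ∎

### A.3. Proof of Lemma 1

Draw $g_0,\dots,g_m$ independently and uniformly from $\mathcal G$. Set $u(x)=\prod_{l=1}^mg_l^{x_l}$ and $v(x)=g_0u(x)$. Each $v(x)$ is uniform. By (3.1), part (i) fails with probability at most $2^m\cdot4e^{-2p^2}<1/4$.

For part (ii), we use the identity
$$\sum_\chi\widehat\psi_s(\chi)^p=\mathbb E_{x_1,\dots,x_{p-1}}\big[\psi_s(x_1)\cdots\psi_s(x_{p-1})\,\psi_s(x_1+\dots+x_{p-1})\big].$$
Suppose $x_1,\dots,x_{p-1}$ are linearly independent. Then $v(x_1),\dots,v(x_{p-1})$ are independent and uniform. Since $p-1$ is odd, their product is $v(x_1+\dots+x_{p-1})$. By Proposition 2 and (3.1), the bracket then has expectation
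$$\sum_\chi\widehat\phi_s(\chi)^p\le\lambda^{p-2}/\rho\le r^{5/2}\lambda^p$$
over $g_0,\dots,g_m$.

Dependent tuples have probability at most $2^{p-m}$. They contribute at most $2^{p-m}\rho^{-p}\le(4r^{-3/2})^p\le\lambda^p$. By Markov's inequality, for each $s$, with probability at least $3/4$,
$$\sum_\chi\widehat\psi_s(\chi)^p\le8r^{5/2}\lambda^p\le(4\lambda)^p .$$
All three events hold together with positive probability. ∎

### A.4. Proof of Lemma 2

Let $n_e$ count the draws of $e$, and let $L_e=\mu\sum_{t:e_t=e}y_t$. Call $e$ *ambiguous* if $|L_e|\le2$.

At least half of the positions have $n_e\le2n/|\Omega|$, and hence $n_e\mu^2\le1$. Given the draws and the signs, the variables $L_e\sim N(\xi_en_e\mu^2,n_e\mu^2)$ are independent. Each such position is therefore ambiguous with probability at least $2/3$. By Hoeffding's inequality, at least $|\Omega|/4$ positions are ambiguous, except with probability $e^{-c|\Omega|}$.

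Given the sample, the signs are independent of each other and of the estimator's output. The posterior odds of $\xi_e$ equal the prior odds times $e^{2L_e}$. At an ambiguous position, each sign thus has probability at least $1/(1+\frac53e^4)>1/100$. The conditional mean number of mistakes is at least $|\Omega|/400$. A second use of Hoeffding's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Take $a=2$, so that $D=r^2/200$. Use the types $\mathcal G$ and $Q_s(u,v)=Dw_s(uv)$. Then $D_+=D_-=D$, and Proposition 2 gives $\sum_sD_s\lambda_s^2\le2D\lambda^2<1$.

Form $\Omega$ as in Appendix A.2, again rejecting if $|\Omega|<Dd/2$. Otherwise $n\le\delta|\Omega|$. In each of $d$ trials, give the learner $n$ uniform draws from $\Omega$ with their exact labels. Output "planted" if some trial misclassifies less than a fraction $1/2-\delta$ of $\Omega$.

Under the null law, at least $(1-\delta)|\Omega|$ labels are unseen in each trial, and they are independent fair signs. By Hoeffding's inequality, a trial succeeds with probability at most $e^{-c\delta^2|\Omega|}$.

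Under the planted law, the labels are $\operatorname{sign}\langle u_i,v_j\rangle$. Suppose the learner's expected error is at most $1/2-2\delta$ for all large $d$. By Markov's inequality, each trial then succeeds with probability at least $2\delta$. The error of the test tends to zero under both laws, which contradicts Conjecture 1. ∎

## Appendix C. Proof of Theorem 3

### C.1. Major Steps of the Proof

Again assume $r\equiv2\pmod4$, and let $1\le k\le c\sqrt r$ bound the degree.

Draw all $u_i,v_j$ independently and uniformly from $\mathcal G$. Independently, draw Bernoulli variables $Z_e$ with mean $\theta=D/(2\rho d)\le1/2$. For $e=(i,j)$, set $\xi_e=s$ if $Z_e=1$ and $\langle u_i,v_j\rangle=sa$, and set $\xi_e=0$ otherwise. Let $\Omega=\{e:\xi_e\ne0\}$, so that $\mathbb P[e\in\Omega]=D/d$. Define $\Theta$ by (3.2).

Fix a position $e_0$ and write $\mathbb E^0$ for expectation given $e_0\in\Omega$. The main step shows that its sign is hard to predict even from the exact data at all other positions.

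**Lemma 3.** *If $f$ has coordinate degree at most $k$ in $(\xi_e)_{e\ne e_0}$, then $(\mathbb E^0[f\xi_{e_0}])^2\le\frac12\mathbb E^0[f^2]$.*

Its proof expands $f$ over signed graphs. A *signed graph* $\alpha$ is a set of distinct positions, each carrying a sign. We view it as a bipartite graph on rows and columns, and write
$$w^\alpha=\prod_{((i,j),s)\in\alpha}w_s(u_iv_j),\qquad \phi^\alpha=\prod_{((i,j),s)\in\alpha}\phi_s(u_iv_j).$$

**Lemma 4.** *If a signed graph $\beta$ has at most $k+1$ edges, then $\mathbb E[w^\beta]\ge2^{-|\beta|-1}$.*

Outside Lemma 4, signed graphs avoid $e_0$ and have at most $k$ edges. Under $\mathbb E^0$, the latent vectors have density $(w_++w_-)/2$ evaluated at $e_0$. Lemma 4 therefore gives
$$N_\beta:=\mathbb E^0[w^\beta]\ge2^{-|\beta|-2}.$$
Define the tilted expectation $\mathbb E_\beta[\,\cdot\,]=\mathbb E^0[w^\beta\,\cdot\,]/N_\beta$. For $\beta\subseteq\alpha$, let
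$$M_{\beta\alpha}=\mathbb E_\beta[\phi^{\alpha\setminus\beta}],\qquad \gamma_\alpha=\mathbb E^0[\xi_{e_0}\phi^\alpha].$$
Since $M_{\alpha\alpha}=1$, there are unique numbers $\kappa_\alpha$ with
$$\sum_{\beta\subseteq\alpha}\kappa_\beta M_{\beta\alpha}=\gamma_\alpha\quad\text{for all }\alpha.\tag{C.1}$$

Call $\alpha$ *good* if it is nonempty and $\alpha\cup\{e_0\}$ is 2-connected. If that graph has $\nu$ vertices, the *excess* of $\alpha$ is $h=|\alpha|+2-\nu\ge1$.

**Lemma 5.** *If $\alpha$ is not good, then $\kappa_\alpha=0$. There are at most $(5k^3)^{3h}2^\ell d^{\ell-h}$ good graphs with $\ell$ edges and excess $h$, and each satisfies*
$$|\kappa_\alpha|\le(kr^{5/2})^{3h}\lambda^\ell .$$

### C.2. Proof of Theorem 3

Let $\mu\le\sigma$, and let $p_\pm$ be the densities of $N(\pm\mu,\sigma^2)$. Then $\int\min\{p_+,p_-\}\ge0.3$.

Fix $Y_{e_0}=y$, and let $f_y$ be the average of $\widehat\Theta_{e_0}$ over the noise at all other positions. This is a function of $(\xi_e)_{e\ne e_0}$ of coordinate degree at most $k$. By Lemma 3,
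$$\mathbb E^0(f_y-\mu\xi_{e_0})^2\ge\min_{z\ge0}\big(z^2-\sqrt2\,\mu z+\mu^2\big)=\mu^2/2 .$$
Jensen's inequality now gives
$$\mathbb E^0(\widehat\Theta_{e_0}-\Theta_{e_0})^2\ge\int\min\{p_+(y),p_-(y)\}\,\mathbb E^0(f_y-\mu\xi_{e_0})^2\,dy\ge0.15\mu^2 .$$
Multiplying by $D/d$ and summing over $e_0$ yields
$$\mathbb E\|\widehat\Theta-\Theta\|_\Omega^2\ge0.15\,\mu^2Dd .$$

Take $a=2$ and $\mu=\sigma$. Then $|\Theta_{ij}|\le\sigma r/2\le1$, so $\Theta\in\mathcal C_r$ always, and $D=r^2/200$. The supremum is at least this average. ∎

### C.3. Proof of Lemma 3

For $e=(i,j)$, let $\zeta_e=Z_e/\theta-1$ and
$$B_{e,s}=\frac{\mathbf 1\{\xi_e=s\}}{\theta\rho}-1=\phi_s(u_iv_j)+w_s(u_iv_j)\zeta_e .$$
The functions $1,B_{e,+},B_{e,-}$ span all functions of $\xi_e$. We can therefore write
$$f=\sum_\alpha f_\alpha\prod_{(e,s)\in\alpha}B_{e,s}=\sum_\beta w^\beta H_\beta\prod_{e\in\beta}\zeta_e,\qquad H_\beta=\sum_{\alpha\supseteq\beta}f_\alpha\phi^{\alpha\setminus\beta}.$$

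The terms indexed by $\beta$ are orthogonal under $\mathbb E^0$. If $\beta$ and $\beta'$ use different positions, this holds because the $\zeta_e$ are centered and independent of each other and of the latent vectors. If they use the same positions with different signs, then $w^\beta w^{\beta'}=0$.

Next, $w_s^2=w_s/\rho$ and $\mathbb E\zeta_e^2/\rho=(1-\theta)/(\theta\rho)\ge d/D$. By Jensen's inequality,
$$\mathbb E^0[f^2]\ge\sum_\beta(d/D)^{|\beta|}N_\beta\,(\mathbb E_\beta H_\beta)^2 .$$
On the other hand, (C.1) gives
$$\mathbb E^0[f\xi_{e_0}]=\sum_\alpha f_\alpha\gamma_\alpha=\sum_\beta\kappa_\beta\,\mathbb E_\beta H_\beta .$$
By the Cauchy–Schwarz inequality, $(\mathbb E^0[f\xi_{e_0}])^2\le\eta\,\mathbb E^0[f^2]$, where $\eta=\sum_\beta\kappa_\beta^2(D/d)^{|\beta|}/N_\beta$. Lemmas 4 and 5 imply
$$\eta\le4\sum_{h\ge1}\left(\frac{125k^{15}r^{15}}d\right)^h\ \sum_{\ell\ge1}(4D\lambda^2)^\ell .$$
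Here $4D\lambda^2=0.08$ and $k^{15}r^{15}/d\le r^{-1/2}$. Hence $\eta\le1/2$ for large $r$. ∎

### C.4. Proof of Lemma 4

For a row $i$ of degree $m\ge1$ in $\beta$, let $F_i$ be the average over $u_i$ of the factors of $w^\beta$ at $i$. This is a function of the column vectors. We have $\mathbb E[w^\beta]=\mathbb E\prod_iF_i$, and
$$\mathbb EF_i=1,\qquad \mathbb EF_i^2=\mathbb E_g[W(g)^m],\qquad W(g)=\mathbb E_v[w_+(v)w_+(gv)].$$
The signs do not matter here, because $v\mapsto-v$ exchanges $w_+$ and $w_-$.

Let $b_t(y)$ be the probability that $t$ fair signs sum to $y$, so that $\rho=2b_r(a)$. Put $x=S(g)/r$. We have $S(v)=S(gv)=a$ exactly when $v$ sums to $0$ on the negative coordinates of $g$ and to $a$ on the others. Both sets of coordinates have even size. Hence
$$W(g)=\frac{b_{r(1-x)/2}(0)\,b_{r(1+x)/2}(a)}{2\,b_r(a)^2}.$$

Stirling's formula gives $b_t(y)=\sqrt{2/(\pi t)}\,e^{-y^2/(2t)}(1+O(1/t))$ for even $t,y$ with $|y|\le2\sqrt t$. For $|x|\le1/2$, it follows that
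$$W(g)=\frac{1+O(1/r)}{\sqrt{1-x^2}}\exp\Big(\frac{a^2}r\cdot\frac x{1+x}\Big)\le e^{C|x|}.$$
The last step uses $|x|\ge2/r$, which holds because $S(g)\equiv2\pmod4$. For all $g$, we have $W(g)\le1/\rho$. By (3.1), for $m\le\sqrt r$,
$$\operatorname{Var}F_i\le\mathbb E\big[Cm|x|e^{Cm|x|}\big]+4e^{-r/8}(2\sqrt r)^m\le C'm/\sqrt r .$$

By Chebyshev's inequality and a union bound, some $F_i$ is below $1/2$ with probability at most $4C'|\beta|/\sqrt r$. This is at most $1/2$ when the constant in $k\le c\sqrt r$ is small enough. On the complementary event, $\prod_iF_i\ge2^{-|\beta|}$. ∎

### C.5. Proof of Lemma 5

*Support.* We use induction on $|\alpha|$. By symmetry, $\kappa_\emptyset=\gamma_\emptyset=0$.

Let $\alpha$ be nonempty and not good. Let $\alpha_1\cup\{e_0\}$ be the block of $\alpha\cup\{e_0\}$ that contains $e_0$, where $\alpha_1$ may be empty. Then $\alpha_2=\alpha\setminus\alpha_1$ is nonempty. Each connected component of $\alpha_2$ meets this block in at most one vertex.

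Multiplying all latent vectors of a component by one element of $\mathcal G$ leaves its factors unchanged. The conditional expectation of $\phi^{\alpha_2}$, given the vectors on the block, is therefore a constant $z$. This gives
$$\gamma_\alpha=z\gamma_{\alpha_1},\qquad M_{\beta\alpha}=zM_{\beta\alpha_1}\quad\text{for }\beta\subseteq\alpha_1 .$$
Every good subgraph of $\alpha$ lies in $\alpha_1$. By the induction hypothesis and (C.1),
$$\kappa_\alpha=z\Big(\gamma_{\alpha_1}-\sum_{\beta\subseteq\alpha_1}\kappa_\beta M_{\beta\alpha_1}\Big)=0 .$$

*Counting.* Let $\alpha$ be good, with $\ell$ edges and excess $h$. Call a vertex a *node* if it is an end of $e_0$ or has degree at least 3 in $\alpha\cup\{e_0\}$. All degrees are at least 2, and $\sum(\deg-2)=2(h-1)$. So the number $b$ of nodes is at most $2h$.

The edges of $\alpha$ split into *threads*, which are paths between nodes with no node in their interior. The number of threads is
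$$\tau=\ell-(\nu-b)=h-2+b\le3h .$$

Number the nodes, starting with the two ends of $e_0$. There are at most $k+1$ of them. The shape of $\alpha$ is determined by the ends and lengths of its threads, which leaves at most $((k+1)^2k+1)^{3h}\le(5k^3)^{3h}$ choices. The shape determines which vertices are rows and which are columns. The $\nu-2=\ell-h$ vertices outside $e_0$ can be placed in at most $d^{\ell-h}$ ways, and there are $2^\ell$ choices of signs.

*Size.* Unrolling (C.1) gives
$$\kappa_\alpha=\sum(-1)^{t-1}\gamma_{\beta_1}M_{\beta_1\beta_2}\cdots M_{\beta_{t-1}\beta_t},\tag{C.2}$$
where the sum is over chains of good graphs $\beta_1\subsetneq\dots\subsetneq\beta_t=\alpha$. No $\beta_i\cup\{e_0\}$ has a vertex of degree 1, so each $\beta_i$ is a union of threads. A chain is determined by the step at which each thread enters. There are therefore at most $\tau^\tau\le k^{3h}$ chains.

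In the expectation defining the step at which a thread enters, its interior vectors are independent and uniform, and they occur in no other edge. Suppose the thread has signs $s_1,\dots,s_m$ and end vectors $g,g'$. Averaging over its interior gives
$$\sum_\chi\chi(gg')\prod_{i=1}^m\widehat\phi_{s_i}(\chi).$$
For $m\ge2$, Proposition 2 bounds this in absolute value by $\lambda^{m-2}/\rho\le r^{5/2}\lambda^m$. For $m=1$, the same bound follows from $|\phi_s|\le1/\rho$.

Each thread enters exactly once, and $|\xi_{e_0}|=1$. Every term of (C.2) is thus at most $(r^{5/2})^{3h}\lambda^\ell$ in absolute value. ∎

## Appendix D. Proofs of the Propositions

### D.1. Proof of Proposition 1

(i) Choose rows of $\Theta$ that form a basis of maximum volume for its row space. By Cramer's rule, $\Theta=UV^\top$ with $U,V\in[-1,1]^{d\times r}$. Round both factors to accuracy $\delta/(2r)$ and clip the product to $[-1,1]$. This gives an entrywise $\delta$-net $\mathcal N$ of $\mathcal C_r$ with $\log|\mathcal N|\le Crd\log(2r/\delta)$. Let $\widehat\Theta$ be the least squares fit over $\mathcal N$.

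For $M\in\mathcal N$, put $\Delta=M-\Theta$ and $L(M)=\sum_t(\Delta_{e_t}^2-2\varepsilon_t\Delta_{e_t})$. Then $\widehat\Theta$ minimizes $L$, so $\mathbb EL(\widehat\Theta)\le n\delta^2$.Since $|\Delta_e|\le2$,
$$\mathbb Ee^{-L(M)/4}=\big(\mathbb E_{e\sim\Pi}\,e^{-\Delta_e^2/8}\big)^n\le e^{-n\|\Delta\|_\Pi^2/12}.$$
Jensen's inequality gives $\mathbb E\max_M\{n\|M-\Theta\|_\Pi^2/12-L(M)/4\}\le\log|\mathcal N|$. The risk is therefore at most $3\delta^2+12\log|\mathcal N|/n$. Take $\delta=1/K$.

On a fixed pattern, the same argument gives $2|\Omega|\delta^2+8\sigma^2\log|\mathcal N|$. Take $\delta=\sigma/d$.

(ii) This is the argument of Srebro and Shraibman (2005). John's theorem gives $\|\Theta\|_{\max}\le\sqrt r$. By Grothendieck's inequality, the feasible set lies in $2\sqrt r$ times the convex hull of the rank-one sign matrices, of which there are at most $2^{2d}$. Its Rademacher and Gaussian complexities are thus $O(\sqrt{rd/n})$ for every $\Pi$. Symmetrization and contraction, applied to the least squares inequality, give the claim. ∎

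### D.2. Proof of Proposition 2

The characters of $\mathcal G$ are $\chi_T(g)=\prod_{l\in T}g_l$, with $\chi_T=\chi_{T^c}$. We may therefore take $t=|T|\le r/2$. The constant coefficient of $\phi_s$ vanishes. For $t\ge1$, the coefficient is $s^t\omega_t$, where
$$\omega_t=\mathbb E[\chi_T(g)\mid S(g)=a].$$
Parseval's identity gives $\sum_\chi\widehat\phi_s(\chi)^2=1/\rho-1$.

Expanding the product $S\chi_T$ gives the Krawtchouk recurrence
$$a\omega_t=t\omega_{t-1}+(r-t)\omega_{t+1}.$$
Hence $\omega_1=\lambda$ and $|\omega_2|=(1-a^2/r)/(r-1)\le\lambda$. For $2\le t\le r/4$ we have $a+t\le r-t$, so induction gives $|\omega_{t+1}|\le\lambda$.

For $r/4<t\le r/2$, at least $\frac12\binom rt\ge2^{r/4-1}$ characters have coefficient $\pm\omega_t$. Parseval's identity then gives $\omega_t^2\le4\sqrt r\,2^{-r/4}\le\lambda^2$ for large $r$. ∎

### D.3. Proof of Proposition 3

Minimize $\frac12\|Y-M\|_\Omega^2+\tau\|M\|_*$ subject to $\|M\|_{\max}\le\sqrt r$, with $\tau=5\sigma\sqrt{D'\log d}$. Let $E$ be the noise matrix, extended by zero outside $\Omega$. The Gaussian series bound (Tropp 2015, Theorem 4.1.1) gives
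$$\mathbb P[\|E\|_{\rm op}\ge t]\le2de^{-t^2/(2\sigma^2D')}.$$
So $\|E\|_{\rm op}\le\tau/2$ with probability at least $1-1/d$. We work on this event.

Write $\Delta=\widehat\Theta-\Theta=\Delta_1+\Delta_2$, where $\Delta_2$ is the projection of $\Delta$ off both singular spaces of $\Theta$. Then $\operatorname{rank}\Delta_1\le2r$, and optimality gives
$$\|\Delta\|_\Omega^2\le3\tau\|\Delta_1\|_*-\tau\|\Delta_2\|_* .$$
It follows that
$$\|\Delta\|_\Omega^2\le3\tau\sqrt{2r}\,\|\Delta\|_F,\qquad \|\Delta\|_*\le4\sqrt{2r}\,\|\Delta\|_F.\tag{D.1}$$

As in Heiman et al. (2014) and Tang et al. (2026), we linearize the squared error through the entrywise square $\Delta\circ\Delta$. The Schur multiplier inequality $\|M\circ M'\|_*\le\|M\|_{\max}\|M'\|_*$ and the bound $\|\Delta\|_{\max}\le2\sqrt r$ give
$$\frac{\|\Delta\|_F^2}d-\frac{\|\Delta\|_\Omega^2}{D'}=\Big\langle\frac Jd-\frac A{D'},\ \Delta\circ\Delta\Big\rangle\le12r\lambda_\Omega\|\Delta\|_F .$$
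Thus $\|\Delta\|_F\le\sqrt{d/D'}\,\|\Delta\|_\Omega+12dr\lambda_\Omega$. Substituting into (D.1) yields
$$\|\Delta\|_\Omega^2\le C\big(\tau^2rd/D'+\tau r^{3/2}d\lambda_\Omega\big).$$
Dividing by $|\Omega|=D'd$ completes the proof. ∎
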